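\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\DD}{\ensuremath{\mathsf{DD}}}
\newcommand{\MLi}{\ensuremath{\mathcal{ML}(\DD)}}
\newcommand{\MLd}{\ensuremath{\mathcal{ML}(\DD_\Delta)}}
\newcommand{\MLC}{\ensuremath{\mathcal{MLC}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FR}{\mathsf{F}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\PS}{\textup{\textsc{PSpace}}}
\newcommand{\EXPT}{\textup{\textsc{ExpTime}}}

\begin{document}

\title{A Complexity Dichotomy for Definite Descriptions Built from
Depth-One Modal Connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Complexity Dichotomy for Definite Descriptions}
\institute{}
\maketitle

\begin{abstract}
The modal logic of definite descriptions has operators which evaluate a
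formula at the unique world satisfying a given description. Its
satisfiability problem is known to be \PS-complete for Boolean descriptions
and \EXPT-complete for arbitrary ones. We classify the fragments in which
descriptions are built from Boolean formulas using conjunction, disjunction,
and any set of connectives of modal depth at most one, nested freely in their
monotone arguments. For every such set and every fixed number of
accessibility relations, satisfiability is \PS-complete or \EXPT-complete,
and an explicit closure condition tells which. With one relation, the
condition splits into four incomparable cases. In particular, descriptions of
unbounded modal depth built with conjunction, disjunction, and only diamonds,
or only boxes, are no harder than Boolean ones. We also characterise the
classes of linear frames over which unrestricted descriptions are as
expressive as counting operators.

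\keywords{Definite descriptions \and Modal logics \and Hybrid operators \and
Dichotomy theorems \and Computational complexity \and Expressive power}
\end{abstract}

\section{Introduction}

A \emph{definite description} refers to an object by a property which no
other object has, as in `the chair of the committee'. On Russell's
analysis~\cite{russell}, a sentence about the chair asserts that there is
exactly one chair and then says something about this person. In knowledge
representation such expressions are used as readable substitutes for
identifiers~\cite{borgida}, which has led to their study in description
logics. For instance, Artale et al.~\cite{artale} showed that they can be
added to $\mathcal{ALC}$ with nominals and the universal role without leaving
\EXPT.

Wa{\l}\k{e}ga and Zawidzki~\cite{wz} introduced the propositional modal logic
\MLi, where $@_\psi\chi$ states that exactly one world satisfies $\psi$ and
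that this world satisfies $\chi$. They proved that satisfiability is
\PS-complete if all descriptions $\psi$ are Boolean, and \EXPT-complete if
they are unrestricted. They also showed that \MLi{} is as expressive as the
modal logic with counting \MLC~\cite{counting} over the integers, but not
over the class of all linear frames. Later, Wa{\l}\k{e}ga~\cite{walega}
developed an adequate notion of bisimulation for \MLi, and Socha\'nski et
al.~\cite{sochanski} gave \EXPT-completeness results and tableau procedures
for two extensions of $\mathcal{ALC}$ with descriptions.

The two complexity bounds leave a wide gap. Descriptions as simple as `the
world which has a $p$-successor' or `the world with no successors' are not
Boolean, and the \PS{} result does not apply to them. The difficulty is that
a description is a global statement: it must be false in all worlds but one.
If it contains modal operators, then it constrains the successors of every
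world, however far this world is from the point of evaluation. To our
knowledge it has not been determined which modal descriptions are responsible
for the increase in complexity.

Questions of this form have been answered for other formalisms.
Schaefer~\cite{schaefer} classified Boolean constraint satisfaction problems,
and Jeavons et al.~\cite{jeavons} explained the tractability of constraints
by their closure properties. Our criterion is modelled on this idea.
Hemaspaandra et al.~\cite{hss} classified modal satisfiability by the allowed
Boolean functions and modal operators, and Meier and Schneider~\cite{ms} did
so for $\mathcal{ALC}$ with global axioms. Bezhanishvili et
al.~\cite{fragments} survey this area, including fragments whose connectives
are defined by modal formulas. These classifications restrict the whole
input. We restrict only the descriptions, and so keep the full modal language
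for local statements. A similar separation of a weak global language from a
richer local one was proposed for terminological systems by Buchheit et
al.~\cite{buchheit}.

We consider the fragments \MLd, where $\Delta$ is any set of connectives
defined by formulas of modal depth at most one. Descriptions are built from
Boolean formulas with $\land$, $\lor$, and the members of $\Delta$, which can
be nested in their monotone arguments. Thus the connectives have depth at
most one, but the descriptions may have any depth. Our contributions are the
following.
\begin{enumerate}
\item We prove that, for every $\Delta$ and every fixed number of
accessibility relations, satisfiability in \MLd{} is \PS-complete if $\Delta$
meets a closure condition which we call \emph{tameness}, and \EXPT-complete
otherwise. The two complexity theorems of~\cite{wz} correspond to
$\Delta=\emptyset$ and $\Delta=\{\Diamond p,\Box p\}$. In every hard case a
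single description of modal depth one suffices for the lower bound.

\item For one accessibility relation we reduce tameness to four pairwise
incomparable conditions. They give \PS{} bounds, among others, for
$\Delta=\{\Diamond p\}$ and $\Delta=\{\Box p\}$, both of which yield logics
strictly more expressive than the Boolean fragment. Even diamonds and boxes
together are harmless, provided that a box also asserts the existence of a
successor. Checking tameness of a finite set is \textsc{coNP}-complete.

\item We show that \MLi{} is as expressive as \MLC{} over a class of linear
frames if and only if, in each of its frames, either there is a greatest
world or every non-empty set bounded from above has a greatest element. This
explains the different behaviour of $\mathbb{Z}$ and $\mathbb{Z}+\mathbb{Z}$
found in~\cite{wz}.
\end{enumerate}
Section~\ref{sec:logic} defines the logic and its fragments.
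Section~\ref{sec:complexity} proves the dichotomy and derives its
consequences. Section~\ref{sec:expr} deals with expressive power, and
Section~\ref{sec:concl} lists the cases which our classification leaves open.

\section{Logic of Definite Descriptions and Its Fragments}\label{sec:logic}

We fix a number $q\geq 1$ of accessibility relations and write $[q]$ for
$\{1,\dots,q\}$. The logic of~\cite{wz} is the case $q=1$, where we omit the
indices of modal operators. Formulas of \MLi{} are given by
\[
\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\lor\varphi \mid
\Diamond_j\varphi \mid @_\varphi\varphi ,
\]
where $p$ is a propositional variable and $j\in[q]$. The symbols $\bot$,
$\land$, $\leftrightarrow$, and $\Box_j$ are defined as usual. A formula is
\emph{basic} if it has no $@$, and \emph{Boolean} if it has neither $@$ nor
diamonds. The \emph{modal depth} $\md(\varphi)$ of a basic formula is its
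maximal number of nested diamonds.

A \emph{model} $\M=(W,R_1,\dots,R_q,V)$ has a non-empty set $W$ of worlds,
binary relations $R_j$ on $W$, and a valuation $V$. Boolean operators are
interpreted classically, and
\begin{align*}
\M,w\models\Diamond_j\chi &\quad\text{iff}\quad
  \M,v\models\chi \text{ for some $v$ with } (w,v)\in R_j,\\
\M,w\models @_\psi\chi &\quad\text{iff}\quad
  \text{exactly one $v\in W$ satisfies $\psi$, and } \M,v\models\chi .
\end{align*}
A formula is \emph{satisfiable} if it holds at some world of some model. The
logic \MLC{} has, in place of $@$, operators $\exists_{\geq n}$ for
$n\in\mathbb{N}$, where $\exists_{\geq n}\chi$ holds if at least $n$ worlds
satisfy $\chi$.

Next, we define the fragments. A \emph{connective} is a basic formula
$\delta(p_1,\dots,p_k)$ of modal depth at most one, listed with the variables
occurring in it. It is \emph{monotone in} $p_i$ if enlarging $V(p_i)$ never
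turns $\delta$ from true to false at any world. A formula is \emph{static} if
it is a Boolean combination of variables and formulas of the form
$@_\psi\chi$. In particular, all Boolean formulas are static.

\begin{definition}
Let $\Delta$ be a set of connectives. The set of
\emph{$\Delta$-descriptions} is the least set which
\begin{itemize}
\item contains all static formulas and is closed under $\land$ and $\lor$,
and
\item contains $\delta(\psi_1,\dots,\psi_k)$ whenever $\delta\in\Delta$ and,
for each $i$, either $\psi_i$ is static, or $\psi_i$ is a
$\Delta$-description and $\delta$ is monotone in $p_i$.
\end{itemize}
The fragment \MLd{} consists of the formulas in which every subscript of $@$,
at any level of nesting, is a $\Delta$-description.
\end{definition}

For $\Delta=\emptyset$ we obtain a slight extension of the logic with Boolean
descriptions. For $\Delta=\{\Diamond_jp,\Box_jp\mid j\in[q]\}$ we obtain all
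of \MLi, after pushing negations inwards. Connectives which are not monotone,
such as the contingency operator $\Diamond p\land\Diamond\neg p$, are
allowed, but their non-monotone arguments have to be static. The set $\Delta$
may be infinite, so we assume that each description in the input comes with
its derivation tree. For a finite $\Delta$ such a tree can be found in
polynomial time by pattern matching.

Finally, we need a way to speak about the immediate neighbourhood of a world.
A \emph{colour} is a truth assignment to a finite set of variables, which
will be clear from the context. A \emph{configuration} over a set $X$ is a
tuple $\bS=(a;S_1,\dots,S_q)$ with a \emph{root} $a\in X$ and sets
$S_j\subseteq X$. Its \emph{support} is $\{j\mid S_j\neq\emptyset\}$. For a
map $f$ defined on $X$ we put $f(\bS)=(f(a);f(S_1),\dots,f(S_q))$. The
configuration of a world consists of its colour and, for each $j$, the set of
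colours of its $R_j$-successors. It determines the truth value of every basic
formula $\gamma$ with $\md(\gamma)\leq 1$. We say that a configuration of
colours \emph{refutes} $\gamma$ if this value is false.

\section{Computational Complexity}\label{sec:complexity}

Since a description which denotes a world is false everywhere else, what
matters is how hard it is to keep a connective false. We will see that this
is easy when the successors of a world can be simplified, so that apart from
the world's own colour at most one colour needs individual attention.

\begin{definition}\label{def:tame}
Let $E\subseteq[q]$ be non-empty. An \emph{$E$-rule} consists of an index
$i\in E$ and a list of $q$ expressions, each of which is one of
\[
\emptyset,\qquad \{a\},\qquad \{b\},\qquad \{a,b\},\qquad U .
\]
To \emph{apply} the rule to a configuration of colours $(a;S_1,\dots,S_q)$
with support $E$, we choose a colour $b\in S_i$ and a set of colours
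$U\supseteq\{a\}\cup S_1\cup\dots\cup S_q$, and we replace each $S_j$ with
the value of the $j$th expression. A basic formula $\gamma$ with
$\md(\gamma)\leq1$ \emph{admits} the rule if every application of it to a
configuration refuting $\gamma$ gives a configuration refuting $\gamma$.

A set $\Delta$ of connectives is \emph{tame} if for each non-empty
$E\subseteq[q]$ there is an $E$-rule admitted by all members of $\Delta$.
\end{definition}

For example, let $q=1$. The connective $\Diamond p$ stays false when we
delete successors, so it admits the rules $\emptyset$ and $\{b\}$. The
connective $\Box p$ stays false when we add successors, so it admits $U$.
Neither admits any other rule. Hence $\{\Diamond p\}$ and $\{\Box p\}$ are
tame, but their union is not. Our main result is as follows.

\begin{theorem}\label{thm:main}
Fix $q\geq1$ and a set $\Delta$ of connectives. If $\Delta$ is tame, then
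satisfiability of \MLd-formulas is \PS-complete. Otherwise it is
\EXPT-complete, and it is \EXPT-hard already for formulas
$\beta\land @_{z\lor\gamma}\neg\gamma$, where $\beta$ is Boolean, $z$ is a
variable, and $\gamma$ is a basic $\Delta$-description with
$\md(\gamma)\leq 1$.
\end{theorem}

We begin with the upper bounds. The first step replaces all descriptions with
a few named worlds and one global constraint of modal depth at most one. It
uses the standard renaming of subformulas by one-sided
definitions~\cite{plaisted}.

\begin{definition}
A \emph{specification} consists of basic formulas
$\lambda_1,\dots,\lambda_N$, a basic formula $\gamma$ with
$\md(\gamma)\leq1$, and distinct colours $c_1,\dots,c_N$ over the variables
of these formulas, such that no configuration with a root $c_i$ refutes
$\gamma$. A model \emph{meets} the specification if it has worlds
$w_1,\dots,w_N$ such that each $w_i$ has colour $c_i$ and satisfies
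$\lambda_i$, and $\gamma$ is false in all other worlds.
\end{definition}

\begin{lemma}\label{lem:spec}
There is a nondeterministic polynomial-time procedure which turns an
\MLd-formula $\varphi$ into a specification, such that $\varphi$ is
satisfiable if and only if some output is met by a model. In every output,
$\gamma$ admits each rule which is admitted by all members of $\Delta$.
\end{lemma}

\begin{proof}
We guess a number $N\leq 2|\varphi|+1$ and sets $\Phi_1,\dots,\Phi_N$ of
subformulas of $\varphi$ with $\varphi\in\Phi_1$. Subscripts of $@$ and their
subformulas count as subformulas. We give a subformula $@_\psi\chi$ the value
$\top$ if $\psi\in\Phi_i$ for exactly one $i$ and $\chi\in\Phi_i$ for this
$i$, and the value $\bot$ otherwise. Let $\xi^\circ$ be obtained from $\xi$
by replacing its outermost $@$-subformulas with their values. Let $D$ be the
set of subscripts which belong to $\Phi_i$ for at most one $i$. We claim that
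$\varphi$ is satisfiable if and only if, for some guess, there is a model
with distinct worlds $w_1,\dots,w_N$ such that
\begin{enumerate}
\item[(i)] $w_i$ satisfies $\xi^\circ$ iff $\xi\in\Phi_i$, for all $i$ and
all subformulas $\xi$ of $\varphi$, and
\item[(ii)] no other world satisfies $\psi^\circ$ for any $\psi\in D$.
\end{enumerate}
Given a model of $\varphi$, let $w_1$ satisfy $\varphi$. For each subscript
$\psi$, add two worlds satisfying $\psi$ to the list, or all such worlds if
there are fewer than two, and omit repetitions. Let $\Phi_i$ consist of the
subformulas true at $w_i$. Then each $@$-subformula is given its actual truth
value, and (i) and (ii) follow. Conversely, (i) and (ii) imply by induction
on $\xi$ that $\xi$ and $\xi^\circ$ hold in the same worlds. Indeed, let
$\xi=@_\psi\chi$. If $\psi\notin D$, then $\psi$ holds in at least two
worlds. If $\psi\in D$, then it holds exactly in those $w_i$ with
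$\psi\in\Phi_i$. In both cases the value given to $\xi$ is correct. Hence
$w_1$ satisfies $\varphi$, which proves the claim.

Now consider the derivation trees of the formulas $\psi^\circ$ for
$\psi\in D$. Their leaves are Boolean, and each inner node has the form
$\eta=\delta(\eta_1,\dots,\eta_k)$, where $\delta$ is a member of $\Delta$,
a conjunction, or a disjunction. For an inner node we let $\hat\eta$ be a
fresh variable, and for a leaf we let $\hat\eta=\eta$. With further fresh
variables $z_1,\dots,z_N$ we put
\[
\gamma=\bigvee_{i\leq N}z_i\;\lor\;\bigvee_{\psi\in D}\widehat{\psi^\circ}
\;\lor\bigvee_{\eta=\delta(\eta_1,\dots,\eta_k)}
\bigl(\neg\hat\eta\land\delta(\hat\eta_1,\dots,\hat\eta_k)\bigr).
\]
Let $\lambda_i$ be the conjunction of the requirements which (i) places on
$w_i$ and of all formulas $\hat\eta\leftrightarrow\eta$. We guess colours
$c_i$ such that $c_i$ makes $z_{i'}$ true exactly when $i'=i$.

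A model satisfying (i) and (ii) meets one of these specifications once we
interpret each $\hat\eta$ as $\eta$ and each $z_i$ as $\{w_i\}$. Conversely,
suppose that a model meets the specification. Then (i) holds. We show by
induction on $\eta$ that $\eta$ implies $\hat\eta$ in every world. At $w_i$
this is a part of $\lambda_i$. If another world satisfies an inner node
$\eta=\delta(\eta_1,\dots,\eta_k)$, then it satisfies
$\delta(\hat\eta_1,\dots,\hat\eta_k)$, because each $\eta_i$ is a leaf or
occupies a monotone argument. As $\gamma$ is false there, $\hat\eta$ is true.
Since $\widehat{\psi^\circ}$ is false outside $w_1,\dots,w_N$ for
$\psi\in D$, we obtain (ii).

Finally, fix a rule. Boolean formulas admit it, as rules do not change the
root. The formulas admitting it are closed under $\land$ and $\lor$. They are
also closed under substituting Boolean formulas for variables. Indeed, such a
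substitution induces a map $f$ on colours such that $\bS$ refutes the
instance iff $f(\bS)$ refutes the original formula. This map preserves
supports, and it turns an application with $b$ and $U$ into an application
with $f(b)$ and $f(U)$. The last assertion of the lemma follows. \qed
\end{proof}

Far from the named worlds only $\gamma$ has to be taken care of. Given a
specification, we call a set $C$ of colours \emph{stable} if it contains
$c_1,\dots,c_N$ and each of its other members is the root of a configuration
over $C$ which refutes $\gamma$. The set $\{c_1,\dots,c_N\}$ is stable and so
are unions of stable sets, hence there is a greatest stable set $C^*$. It can
be computed by elimination in the style of Pratt~\cite{pratt}. When rules are
available, we can avoid this: a polynomial number of colours can play the
role of $U$, and what remains is to follow a single path.

\begin{lemma}\label{lem:stable}
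Given a specification and a colour $a$, we can decide in exponential time
whether $a\in C^*$. If $\gamma$ admits an $E$-rule for every non-empty
$E\subseteq[q]$, then polynomial space suffices.
\end{lemma}

\begin{proof}
For the first claim, we start with all colours and repeatedly delete a
colour, other than $c_1,\dots,c_N$, which is not the root of a refuting
configuration over the remaining ones. It is enough to try configurations
whose sets have at most $|\gamma|$ elements, since each subformula
$\Diamond_j\beta$ of $\gamma$ needs only one witness.

For the second claim, let $H$ be a set of colours. We write $a\to_H b$ if
either $a=b\in\{c_1,\dots,c_N\}$, or $\gamma$ is refuted by some
$(a;T_1,\dots,T_q)$ in which each $T_j$ is one of $\emptyset$, $\{a\}$,
$\{b\}$, $\{a,b\}$, and $H$. Let $C_H$ be the set of colours at which an
infinite $\to_H$-path starts. We show that
\begin{equation}\label{eq:hubs}
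a\in C^*\quad\text{iff}\quad H\cup\{a\}\subseteq C_H
\text{ for some $H$ with } |H|\leq|\gamma| .
\end{equation}
If $H\subseteq C_H$, then $C_H$ is stable. Indeed, it contains each $c_i$,
and each other member has a $\to_H$-successor in $C_H$, which gives a
refuting configuration over $C_H$. So $C_H\subseteq C^*$.

For the converse, we form $H\subseteq C^*$ by choosing, for each subformula
$\Diamond_j\beta$ of $\gamma$, one colour in $C^*$ satisfying $\beta$, if
there is any. Replacing a set $T_j=C^*$ with $H$ in a configuration does not
change the value of $\gamma$. Let $a\in C^*\setminus\{c_1,\dots,c_N\}$ and
take a refuting configuration over $C^*$ with the root $a$. If its support is
empty, then $a\to_H a$. Otherwise we apply an admitted rule, with $U=C^*$,
and then replace $C^*$ with $H$. This shows that $a\to_H b$ for some
$b\in C^*$. Thus every member of $C^*$ has a $\to_H$-successor in $C^*$, so
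$C^*\subseteq C_H$, and \eqref{eq:hubs} holds.

The relation $\to_H$ can be checked in polynomial time. An infinite path
starts at a colour iff there is a path from it whose length is the number of
all colours. We can guess $H$ and then guess such paths step by step. By
Savitch's theorem~\cite{savitch}, the problem is in \PS. \qed
\end{proof}

It remains to deal with the worlds close to the named ones. Here we adapt the
depth-bounded search used for basic and hybrid modal
logics~\cite{ladner,abm,wz}. The new point is that the search stops at a
colour from $C^*$.

\begin{lemma}\label{lem:search}
Given an oracle for $C^*$, we can decide in polynomial space whether a
specification is met by some model.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of subformulas of $\lambda_1,\dots,\lambda_N,\gamma$,
and let $d\geq1$ bound their modal depths. A \emph{Hintikka set} is a subset
of $\Sigma$ which respects the truth tables of $\top$, $\neg$, and $\lor$.
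Its colour is given by the variables it contains. We write
$t\rightsquigarrow_j s$ if $\chi\in s$ implies $\Diamond_j\chi\in t$ for all
$\Diamond_j\chi\in\Sigma$.

The algorithm tries all Hintikka sets $t_1,\dots,t_N$ such that $t_i$ has
colour $c_i$ and contains $\lambda_i$. For such a choice we define the
following notions by recursion on $\ell$.
\begin{itemize}
\item A Hintikka set $t$ is \emph{$\ell$-supported} if for each
$\Diamond_j\chi\in t$ there is an $\ell$-good $s$ with $\chi\in s$ and
$t\rightsquigarrow_j s$.
\item The sets $t_1,\dots,t_N$ are \emph{$\ell$-good} for all $\ell$. Any
other Hintikka set $t$ is $0$-good if its colour is in
$C^*\setminus\{c_1,\dots,c_N\}$. It is $(\ell+1)$-good if it is $0$-good and
$\ell$-supported, and $\gamma\notin t$.
\end{itemize}
The algorithm accepts if, for some choice, all $t_i$ are $d$-supported. The
recursion has depth $O(d)$, so it needs only polynomial space.

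Suppose that a model meets the specification, and let $t_i$ be the set of
formulas from $\Sigma$ true at $w_i$. The colours occurring in the model form
a stable set. Worlds other than $w_1,\dots,w_N$ falsify $\gamma$, so none of
them has a colour $c_i$. By induction on $\ell$, the Hintikka set of every
world is $\ell$-good and $\ell$-supported. Hence the algorithm accepts.

Conversely, suppose that it accepts. We construct a model with a world $v_a$
of colour $a$ for each $a\in C^*$, and we put $w_i=v_{c_i}$. We also add a
world $(t,\ell)$, with the colour of $t$, whenever $1\leq\ell\leq d$ and
$t\notin\{t_1,\dots,t_N\}$ is $\ell$-good. For $\ell\leq d$ and an
$\ell$-good $t$ with colour $a$, let $[t,\ell]$ be $v_a$ if $\ell=0$ or
$t\in\{t_1,\dots,t_N\}$, and $(t,\ell)$ otherwise. The $R_j$-successors
\begin{itemize}
\item of $w_i$ are all $[s,d]$ such that $s$ is $d$-good and
$t_i\rightsquigarrow_j s$,
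\item of $(t,\ell)$ are all $[s,\ell-1]$ such that $s$ is $(\ell-1)$-good and
$t\rightsquigarrow_j s$,
\item of any other $v_a$ are all $v_b$ with $b\in S_j$, where
$(a;S_1,\dots,S_q)$ is a fixed configuration over $C^*$ refuting $\gamma$.
\end{itemize}
By induction on $\chi\in\Sigma$, if $\md(\chi)\leq\ell\leq d$ and $t$ is
$\ell$-good, then $[t,\ell]$ satisfies $\chi$ iff $\chi\in t$. In the step
for $\chi=\Diamond_j\chi'$ we have $\ell\geq1$, so one of the first two items
applies, and the inductive hypothesis covers $\chi'$ at all successors. One
direction then follows from $t$ being supported, and the other from the
definition of $\rightsquigarrow_j$. Consequently $w_i$ satisfies $\lambda_i$,
and $\gamma$ is false at each $(t,\ell)$. It is false at each
$v_a\notin\{w_1,\dots,w_N\}$ by the third item. \qed
\end{proof}

We now turn to the lower bound, and until the end of Lemma~\ref{lem:hard} we
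assume that $\Delta$ is not tame. The connectives in $\Delta$ need not be
able to define $\Diamond$ or $\Box$, so a direct translation of the universal
modality as in~\cite{wz} is not available. Instead, we find a configuration
with two groups of successors, neither of which can be simplified away, and
we use it to simulate the branching of an alternating machine.

Fix a non-empty $E\subseteq[q]$ such that no $E$-rule is admitted by all
members of $\Delta$. There are finitely many $E$-rules, so some finite
$\Delta_0\subseteq\Delta$ has the same property. Let $n$ be the maximum of
$2^k$ over all $\delta(p_1,\dots,p_k)\in\Delta_0$, so that each of these
connectives has at most $n$ colours. Fix a set $O=\{o_1,\dots,o_n\}$ and an
element $\star\notin O$.

For configurations $\bS$ and $\bT$ over a finite set $X$, both with the root
$\star$, we write $\bS\sqsubseteq\bT$ if, for each $\delta\in\Delta_0$ and
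each map $f$ from $X$ to the colours of $\delta$,
\[
f(\bS)\text{ refutes }\delta\quad\text{implies}\quad
f(\bT)\text{ refutes }\delta .
\]
This relation is transitive, and $\bS\sqsubseteq\bT$ implies
$g(\bS)\sqsubseteq g(\bT)$ for every map $g$ which fixes $\star$. For a set
$K$ disjoint from $O\cup\{\star\}$, we call $(\star;T_1,\dots,T_q)$
\emph{$K$-simple} if each $T_j$ either includes $O$ or is included in
$K\cup\{\star\}$. Intuitively, the elements of $O$ stand for arbitrary
colours, so in a $K$-simple configuration only the elements of $K$ need
individual attention.

\begin{definition}
A \emph{fork} consists of disjoint non-empty finite sets $Y_0$ and $Y_1$,
both disjoint from $O\cup\{\star\}$, and a configuration $\bS$ over
$\{\star\}\cup Y_0\cup Y_1$ with the root $\star$, such that no $\bT$ over
$\{\star\}\cup Y_0\cup Y_1\cup O$ with $\bS\sqsubseteq\bT$ is $Y_0$-simple or
$Y_1$-simple.
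\end{definition}

\begin{lemma}\label{lem:fork}
If $\Delta$ is not tame, then there exists a fork.
\end{lemma}

\begin{proof}
For $j\in E$ let $P_j$ be pairwise disjoint sets of $n$ new elements, and for
$j\notin E$ let $P_j=\emptyset$. Put $P=P_1\cup\dots\cup P_q$,
$X=\{\star\}\cup P\cup O$, and $\bP=(\star;P_1,\dots,P_q)$. Let
$K\subseteq P$ be a set of the least size for which there is a $K$-simple
$\bT=(\star;T_1,\dots,T_q)$ over $X$ with $\bP\sqsubseteq\bT$. Such a set
exists, since $\bP$ is $P$-simple.

First we show that $|K|\geq2$. Otherwise $K\subseteq\{b_0\}$ for some
$i\in E$ and $b_0\in P_i$. Consider the $E$-rule with the index $i$ whose
$j$th expression is $U$ if $O\subseteq T_j$, and otherwise is $T_j$ with
$\star$ renamed to $a$ and $b_0$ to $b$. Let $(a;S_1,\dots,S_q)$ have support
$E$ and refute $\delta\in\Delta_0$, and let $b$ and $U$ be as in
Definition~\ref{def:tame}. Since $\delta$ has at most $n$ colours, there is a
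map $f$ which sends $\star$ to $a$, $b_0$ to $b$, each $P_j$ onto $S_j$, and
$O$ onto $U$. All its values lie in $U$. So $f(\bP)$ is the given
configuration and $f(\bT)$ is the result of applying the rule. As
$\bP\sqsubseteq\bT$, this result refutes $\delta$. Thus all members of
$\Delta_0$ admit the rule, which contradicts the choice of $\Delta_0$.

Next, we may assume that $T_j=X$ whenever $O\subseteq T_j$. To see this, let
$\bT^+$ be obtained by enlarging all such $T_j$ to $X$. Given a map $f$ from
$X$ to the colours of $\delta\in\Delta_0$, let $f'$ agree with $f$ outside
$O$ and send $O$ onto $f(X)$. Then $f'(\bP)=f(\bP)$ and $f'(\bT)=f(\bT^+)$.
Hence $\bP\sqsubseteq\bT^+$, and $\bT^+$ is still $K$-simple.

We split $K$ into non-empty parts $K_0$ and $K_1$, take two new disjoint
copies $X_0$ and $X_1$ of $X$, and put $Y_e=K_e\cup X_e$ for $e\in\{0,1\}$.
Let $\bS=(\star;S_1,\dots,S_q)$, where $S_j=Y_0\cup Y_1$ if $T_j=X$, and
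$S_j=T_j$ otherwise. Suppose that this is not a fork, so that
$\bS\sqsubseteq\bT'$ for some $Y_e$-simple $\bT'$. Let $g$ be the identity on
$\{\star\}\cup K\cup O$, send all of $X_e$ to $\star$, and send $X_{1-e}$
onto $X$. Then $g(\bS)=\bT$, and so $\bP\sqsubseteq\bT\sqsubseteq g(\bT')$.
However, $g(\bT')$ is $K_e$-simple and $|K_e|<|K|$, a contradiction. \qed
\end{proof}

A fork is an object of constant size, whereas a machine has to pass
polynomially many bits from a world to its successors. We will therefore test
only a constant number of bits at a time. If no successor carries the right
bits, then a suitable test will provide all the elements of $O$ and
contradict the definition of a fork.

\begin{lemma}\label{lem:hard}
If there exists a fork, then satisfiability is \EXPT-hard for \MLd-formulas
of the form given in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
We reduce from the following problem. We are given a vector
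$u_{\mathrm{in}}\in\{0,1\}^m$ and a Boolean formula $\rho$ in $3m$ variables.
We ask whether there is a set $Z\subseteq\{0,1\}^m$ containing
$u_{\mathrm{in}}$ such that
\begin{equation}\label{eq:closed}
\text{for each $u\in Z$ there are $u^0,u^1\in Z$ satisfying
$\rho(u,u^0,u^1)$.}
\end{equation}
This problem is \EXPT-hard because \EXPT{} equals alternating polynomial
space~\cite{cks}. Indeed, take an alternating polynomial-space machine with
binary branching whose computations all halt, and encode its instantaneous
descriptions by vectors. Let $\rho(u,u^0,u^1)$ say that $u$ is accepting and
$u^0=u^1=u$, or $u$ is universal and $u^0,u^1$ are its two successors, or $u$
is existential and $u^0=u^1$ is one of its successors.

Let $Y_0$, $Y_1$, and $\bS=(\star;S_1,\dots,S_q)$ form a fork, and put
$Y=Y_0\cup Y_1$. We use propositional variables to give each world $w$ a
\emph{parity} $\pi(w)\in\{0,1\}$, a \emph{label} $y(w)\in Y$, a \emph{state}
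$u(w)\in\{0,1\}^m$, and two further vectors $u^0(w),u^1(w)\in\{0,1\}^m$.
Labels are decoded by a fixed surjection from the assignments to a constant
number of variables onto $Y$.

Let $r=q(q+1)n$. A \emph{test} is a tuple
$\tau=(\pi,e,\sigma_0,\dots,\sigma_n)$, where $\pi,e\in\{0,1\}$ and
$\sigma_0\subseteq\dots\subseteq\sigma_n$ are partial assignments to the $m$
bits, each fixing at most $r$ of them. A world $w$ \emph{triggers} $\tau$ if
$\pi(w)=\pi$ and $u^e(w)$ extends $\sigma_n$. The test classifies worlds by
the following map into $X=\{\star\}\cup Y\cup O$:
\[
\kappa_\tau(v)=
\begin{cases}
y(v)&\text{if $\pi(v)\neq\pi$, and $y(v)\in Y_{1-e}$ or $u(v)$ extends
$\sigma_n$,}\\
o_i&\text{if $\pi(v)\neq\pi$, $y(v)\in Y_e$, and $u(v)$ extends
$\sigma_{i-1}$ but not $\sigma_i$,}\\
\star&\text{otherwise.}
\end{cases}
\]
Consider a test $\tau$, a connective $\delta(p_1,\dots,p_k)\in\Delta_0$, and
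a map $f$ from $X$ to the colours of $\delta$ such that $f(\bS)$ refutes
$\delta$. Let $\beta_i$ be a Boolean formula which holds at $v$ iff the
colour $f(\kappa_\tau(v))$ makes $p_i$ true. Let $\alpha_\tau$ be a Boolean
formula which holds in the worlds triggering $\tau$, and only there. We put
\[
\gamma_{\tau,\delta,f}=\alpha_\tau\land\delta(\beta_1,\dots,\beta_k).
\]
If $w$ triggers $\tau$, then $\kappa_\tau(w)=\star$. Let $\bT^{w,\tau}$ be
the configuration with the root $\star$ whose $j$th set consists of the
values of $\kappa_\tau$ on the $R_j$-successors of $w$. By the definition of
$\sqsubseteq$, for such $w$ and $\tau$,
\begin{equation}\label{eq:test}
\text{all formulas $\gamma_{\tau,\delta,f}$ are false at $w$}
\quad\text{iff}\quad \bS\sqsubseteq\bT^{w,\tau}.
\end{equation}
Let $\gamma$ be the disjunction of $\neg\rho(u,u^0,u^1)$ and all the formulas
$\gamma_{\tau,\delta,f}$. Let $\beta$ say that the state is
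$u_{\mathrm{in}}$, let $z$ be a fresh variable, and put
$\varphi=\beta\land @_{z\lor\gamma}\neg\gamma$. There are $O(m^r)$ tests, and
each $\gamma_{\tau,\delta,f}$ has a constant number of symbols. So $\varphi$
is computable in polynomial time, and it has the required form. The formula
$@_{z\lor\gamma}\neg\gamma$, a variant of the simulation of the universal
modality in~\cite{wz}, holds iff $\gamma$ is false everywhere and $z$ is true
in exactly one world.

Assume that $Z$ exists, and fix $u^0,u^1$ as in \eqref{eq:closed} for each
$u\in Z$. Consider the model whose worlds are the triples
$(\pi,y,u)\in\{0,1\}\times Y\times Z$, with parity $\pi$, label $y$, state
$u$, and vectors $u^0,u^1$. The $R_j$-successors of $(\pi,y,u)$ are the
worlds $(1-\pi,y',u^e)$ for $e\in\{0,1\}$ and $y'\in S_j\cap Y_e$, together
with $(\pi,y,u)$ itself if $\star\in S_j$. We make $z$ true in exactly one
world. Whenever $w$ triggers $\tau$, we have $\bT^{w,\tau}=\bS$. By
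\eqref{eq:test}, $\gamma$ is false everywhere, so $\varphi$ holds in any
world with the state $u_{\mathrm{in}}$.

Conversely, take a model of $\varphi$ and let $Z$ be the set of states of its
worlds. Then $u_{\mathrm{in}}\in Z$, and $\gamma$ is false everywhere. In
particular $\rho(u(w),u^0(w),u^1(w))$ holds for each $w$, so it remains to
show that $u^e(w)\in Z$ for all $w$ and $e$. Suppose that $u^e(w)\notin Z$.
Call a world $v$ a \emph{candidate} if $\pi(v)\neq\pi(w)$ and $y(v)\in Y_e$.
We construct restrictions $\nu_0\subseteq\nu_1\subseteq\cdots$ of $u^e(w)$,
starting with $\nu_0=\emptyset$. Given $\nu_t$, let $F_t$ be the set of those
$j$ for which some $R_j$-successor of $w$ is a candidate whose state extends
$\nu_t$. For each $j\in F_t$ we choose such a successor $v_{j,t}$ and a bit
on which its state differs from $u^e(w)$. We obtain $\nu_{t+1}$ by adding to
$\nu_t$ the values of $u^e(w)$ on the chosen bits.

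Clearly, $\nu_t$ fixes at most $qt$ bits. The sequence
$F_0\supseteq F_1\supseteq\cdots$ takes at most $q+1$ values, so among its
first $(q+1)n$ terms there are $n$ consecutive equal ones, say
$F_s=\dots=F_{s+n-1}$. Then $\nu_{s+n}$ fixes at most $r$ bits, and
$\tau=(\pi(w),e,\nu_s,\dots,\nu_{s+n})$ is a test triggered by $w$. If
$j\in F_s$, then $\kappa_\tau(v_{j,s+i-1})=o_i$ for $i=1,\dots,n$, so the
$j$th set of $\bT^{w,\tau}$ includes $O$. If $j\notin F_s$, then no
$R_j$-successor of $w$ is a candidate whose state extends $\nu_s$, so this
set is included in $Y_{1-e}\cup\{\star\}$. Thus $\bT^{w,\tau}$ is
$Y_{1-e}$-simple. But $\bS\sqsubseteq\bT^{w,\tau}$ by \eqref{eq:test}, which
contradicts the definition of a fork. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:spec} and~\ref{lem:search}, satisfiability can be decided
in polynomial space with queries of polynomial length about $C^*$. By
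Lemma~\ref{lem:stable}, these can always be answered in exponential time,
which recovers the known \EXPT{} bound~\cite{artale,wz}. If $\Delta$ is tame,
then Lemmas~\ref{lem:spec} and~\ref{lem:stable} allow us to answer them in
polynomial space. Hardness for \PS{} holds already for basic
formulas~\cite{ladner}. If $\Delta$ is not tame, then Lemmas~\ref{lem:fork}
and~\ref{lem:hard} give hardness for \EXPT. \qed
\end{proof}

For the logic with one accessibility relation, the criterion takes the
following form.

\begin{corollary}\label{cor:four}
Let $q=1$. Satisfiability in \MLd{} is \PS-complete if one and the same of
the following conditions holds for all $\delta\in\Delta$ and all
configurations $(a;S)$ with $S\neq\emptyset$ which refute $\delta$:
\begin{enumerate}
\item $(a;\emptyset)$ refutes $\delta$,
\item $(a;\{a\})$ refutes $\delta$,
\item $(a;\{b\})$ refutes $\delta$, for each $b\in S$,
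\item $(a;U)$ refutes $\delta$, for each $U\supseteq S\cup\{a\}$.
\end{enumerate}
In all other cases it is \EXPT-complete.
\end{corollary}

\begin{proof}
The conditions correspond to four of the five rules. If $\delta$ admits the
remaining rule $\{a,b\}$, then applying it twice, the second time with $b=a$,
shows that $\delta$ admits $\{a\}$. \qed
\end{proof}

None of the four conditions can be dropped. The sets
\[
\{\Diamond p,\ \Diamond\top\land\Box p\},\qquad
\{p\lor\Diamond p,\ p\lor\Box p\},\qquad
\{\Diamond p,\ \Box\bot\},\qquad
\{\Box p\}
\]
satisfy Conditions 1, 2, 3, and 4, respectively, and each of them fails the
other three. The first example shows that diamonds and boxes can be nested in
descriptions without any restriction on depth, as long as `all successors' is
read with existential import. Small changes matter: the single connective
$\Diamond p\land\Box p'$ satisfies Condition~1, whereas
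$\Diamond p\lor\Box p'$ satisfies none of the conditions and so leads to
\EXPT-completeness.

With more relations, tameness cannot be checked for each relation separately.
For $q=2$, the set $\{\Diamond_1p,\Box_1\bot,\Diamond_2p,\Box_2\bot\}$ is not
tame, although its two halves are. Indeed, for $E=\{1,2\}$ the connectives
force both expressions to be $\{b\}$, and a rule with the index $i$ is then
not admitted by $\Diamond_{3-i}\,p$. Nevertheless, the criterion is
effective.

\begin{proposition}
For every fixed $q$, checking whether a finite set of connectives is tame is
\textup{\textsc{coNP}}-complete.
\end{proposition}

\begin{proof}
To certify that $\Delta$ is not tame, we give a set $E$ and, for each of the
at most $q\cdot5^q$ many $E$-rules, a connective $\delta$ and an application
showing that $\delta$ does not admit the rule. This application can be made
polynomially small. In each non-empty $S_j$ we keep one element (namely $b$,
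if $j$ is the index of the rule) and one witness for each true subformula
$\Diamond_j\beta$ of $\delta$. In $U$ we keep $a$, the elements kept so far,
and one witness for each subformula $\Diamond_j\beta$ such that $\beta$ holds
somewhere in $U$. The values of $\delta$ before and after the application do
not change.

For hardness, let $\alpha$ be a Boolean formula without $p$ and consider
$\{\alpha\land\Diamond_1p,\ \Box_1p\}$. If $\alpha$ is unsatisfiable, then
both connectives admit every rule whose expressions are all $U$. Otherwise
let $E=\{1\}$. The connective $\Box_1p$ forces the first expression to be
$U$, and $\alpha\land\Diamond_1p$ admits no such rule. \qed
\end{proof}

\section{Expressive Power}\label{sec:expr}

Throughout this section $q=1$. Two formulas are \emph{equivalent} over a
class $\FR$ of frames $(W,R)$ if they hold in the same worlds of every model
based on a frame from $\FR$. Two logics are \emph{equally expressive} over
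$\FR$ if each formula of either logic is equivalent over $\FR$ to a formula
of the other. We first check that the \PS{} bounds for $\{\Diamond p\}$ and
$\{\Box p\}$ concern logics which are not just notational variants of the
Boolean fragment.

\begin{proposition}
Over the class of all frames, neither $@_{\Diamond\top}\top$ nor
$@_{\Box\bot}\top$ is equivalent to a formula of
$\mathcal{ML}(\DD_\emptyset)$.
\end{proposition}

\begin{proof}
Let $\M$ have two worlds, a loop on one of them, no other edges, and all
variables false. Let $\M'$ be the disjoint union of two copies of $\M$. Both
formulas are true in $\M$ and false in $\M'$. In each of these models a
static formula holds everywhere or nowhere, so all $@$-formulas with static
subscripts are false. Hence a formula of $\mathcal{ML}(\DD_\emptyset)$
behaves in both models like one and the same basic formula, and cannot
distinguish a world of $\M$ from its copy. \qed
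\end{proof}

Next, we compare the unrestricted logic \MLi{} with \MLC{} over
\emph{linear frames}, that is, strict linear orders. We call such a frame
\emph{anchored} if it has a greatest element, or if each of its non-empty
subsets which is bounded from above has a greatest element. The proof below
builds on the two arguments given in~\cite{wz} for $\mathbb{Z}$ and
$\mathbb{Z}+\mathbb{Z}$. The additional observation is that a greatest world,
being always describable, gives access to the whole model.

\begin{theorem}\label{thm:linear}
For every class $\FR$ of linear frames the following are equivalent:
\begin{enumerate}
\item all frames in $\FR$ are anchored,
\item \MLi{} and \MLC{} are equally expressive over $\FR$,
\item $\exists_{\geq1}p$ is equivalent over $\FR$ to some \MLi-formula.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume Statement 1. Over all frames, $@_\psi\chi$ is equivalent to
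$\neg\exists_{\geq2}\psi\land\exists_{\geq1}(\psi\land\chi)$, so it suffices
to translate \MLC{} into \MLi. Let
\[
\varepsilon(\psi)=\Diamond\psi\;\lor\;@_{\psi\land\neg\Diamond\psi}\top\;\lor\;
\bigl(@_{\Box\bot}\top\land\neg @_{\Box\bot\lor\psi}\neg\psi\bigr).
\]
The formula $@_{\Box\bot}\top$ says that there is a greatest world. If there
is one, then $@_{\Box\bot\lor\psi}\neg\psi$ says that $\psi$ holds nowhere.
So each disjunct of $\varepsilon(\psi)$ implies that $\psi$ holds somewhere.
Conversely, let $\psi$ hold somewhere. If there is a greatest world, then the
third disjunct is true. Otherwise the set of worlds satisfying $\psi$ is
unbounded, and the first disjunct is true, or this set has a greatest
element, and the second disjunct is true. Thus $\varepsilon(\psi)$ is
equivalent to $\exists_{\geq1}\psi$ over $\FR$. As in~\cite{wz}, let
$\psi_1=\psi$ and $\psi_{n+1}=\psi\land\Diamond\psi_n$. In a linear frame,
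$\psi_n$ holds somewhere iff at least $n$ worlds satisfy $\psi$. Replacing,
from the inside out, each $\exists_{\geq n}\psi$ with $\varepsilon(\psi_n)$,
or with $\top$ if $n=0$, yields Statement~2.

Statement 2 clearly implies Statement 3. Finally, suppose that some
$(W,<)\in\FR$ is not anchored. Then $W$ has no greatest element, and neither
has some non-empty set $A\subseteq W$ bounded from above. Let $I$ be the
downward closure of $A$ and let $J=W\setminus I$. Both sets are non-empty and
have no greatest element, so both are infinite. Let $\M$ make $p$ true
exactly on $I$, and let $\M'$ make it false everywhere. All other variables
are false in both models.

We show by induction that each \MLi-formula has one truth value on all of $I$
in $\M$, and one truth value on all of $J$ in $\M$, the latter being also its
value on all of $W$ in $\M'$. The Boolean cases are immediate. For diamonds,
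observe that every world in $I$ has successors in both $I$ and $J$, whereas
every world in $J$ has successors, all of them in $J$. A formula $@_\psi\chi$
is false in both models, because by the inductive hypothesis $\psi$ holds in
no world or in infinitely many. Hence no \MLi-formula distinguishes $\M$ from
$\M'$ at a world of $J$. The formula $\exists_{\geq1}p$ does, so Statement~3
fails. \qed
\end{proof}

In particular, descriptions can count over $\mathbb{N}$, over the real
interval $[0,1]$, and over the class of all successor ordinals. They cannot
do so over $\mathbb{Q}$, over $\mathbb{R}$, or over any limit ordinal greater
than $\omega$.

\section{Conclusions}\label{sec:concl}

We have determined the complexity of satisfiability for all fragments of
\MLi{} whose descriptions are generated from Boolean formulas by conjunction,
disjunction, and connectives of modal depth at most one, nested in monotone
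arguments. Each of them is \PS-complete or \EXPT-complete, according to
whether the connectives can be kept false by a common simplification of
successor sets. We have also identified the classes of linear frames over
which descriptions are as expressive as counting operators.

Three cases remain outside the classification: connectives of modal depth two
or more, nesting in non-monotone arguments, and sets of descriptions which
are not closed under conjunction and disjunction. In the first case the
constraints imposed at neighbouring worlds overlap, so successors can no
longer be simplified one world at a time. We do not know whether the
dichotomy survives in any of these settings.

\end{document}
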